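# Choosing Spanning Trees with Maximum Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a connected $n$-vertex graph has a real value and a positive real weight, and we seek the spanning tree with the largest ratio of total value to total weight. We solve this problem deterministically, on a real RAM, in the time of $O(\log\log\log n)$ ordinary minimum spanning tree computations. The previous bound for general graphs, obtained by parametric search, was $O(\log n)$ such computations. Our bound also holds for forests with a prescribed number of edges. When edge costs depend linearly on a point in a simplex of fixed dimension $d$, we maximize the cost of the minimum spanning tree with overhead $O((\log\log\log n)^d)$. We also show that a constant number of black-box feasibility tests cannot always eliminate a constant fraction of the edges.

## 1 Introduction

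Suppose we are to build a network connecting a set of sites. Each possible link requires some investment and brings some return, and we want the spanning tree with the best return per unit invested. Maximizing the return alone is a minimum spanning tree problem. How much harder is it to maximize the ratio?

Formally, we are given a connected graph $G$ with $n\ge2$ vertices and $m$ edges. Edge $e$ has a real *value* $v_e$ and a real *weight* $w_e>0$. We want a spanning tree $T$ maximizing

$$A(T)=\frac{\sum_{e\in T}v_e}{\sum_{e\in T}w_e}. \tag{1}$$

Negating the values gives the *minimum ratio spanning tree* problem. We allow unit-cost arithmetic and comparisons on real numbers, and the usual operations on integers of logarithmic length. Input numbers are never rounded.

Let $M(m)$ bound the time to find a minimum spanning forest of an $m$-edge multigraph by comparisons, with $M(m)/m$ nondecreasing. One may take $M(m)=O(m)$ in expectation [12], or $O(m\,\alpha(m))$ deterministically [3]. A recent decision tree bound of Khanna, Putterman, and Song, together with [17], gives $O(m)$ deterministically (see [10]). We use these algorithms only as subroutines.

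Chandrasekaran [2] gave a polynomial algorithm for problem (1), and it was an early application of Megiddo's parametric search [14, 15]. Cole's refinement [4] gives time $O(M(m)\log n)$ on simple graphs. To our knowledge this has remained the best bound for general graphs with real inputs.

The logarithm has been removed in special cases. Eppstein and Hirschberg [5] take linear time when any subset of a given size may be chosen in place of a tree. Fernández-Baca and Slutzki [7] take linear time on planar graphs and other families with small separators, and Fernández-Baca, Slutzki, and Eppstein [8] give an optimal algorithm for dense graphs.

It is tempting to proceed as in [5], by testing a few candidate averages and then discarding a constant fraction of the input. But an edge is discarded because it is the worst on some cycle, and a graph with many edges may have neither short cycles nor small separators. In fact we will see that no constant number of tests is enough. We show that a very slowly growing number is.

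First, we observe that an end of an edge can be *slid* along lighter edges without changing the solution. Instead of looking for cycles, we crowd edges onto fewer and fewer vertices until they become loops. One step of this process raises the average degree to a constant power. The use of increasing density to measure progress is familiar from the algorithm of Fredman and Tarjan [9].

Second, we prove a dichotomy for graphs of at least polylogarithmic average degree. For *any* $s$, a constant number of tests lets us either split a constant fraction of the edges into subgraphs with at most $s$ vertices, or slide a constant fraction of them onto roughly $n/s$ vertices. This is our main new tool.

Third, we use the dichotomy to perform a binary search among $O(\log\log n)$ scales of size and density. This solves problem (1) in time $O(M(m)\log\log\log n)$. The constants are large, so the interest of the algorithm is theoretical.

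Fourth, we extend the method to any fixed number of parameters. Such problems arise in Lagrangian relaxation [1, 18]. They were known to be solvable in linear expected time on planar and dense graphs [6], while the general methods lose a polylogarithmic factor.

Finally, we prove the limitation mentioned above. It concerns black-box tests only. We do not settle whether problem (1) can be solved in linear time.

## 2 Feasibility testing and sliding

As in [5], give each edge a linear cost $f_e(t)=tw_e-v_e$. Let $<_t$ order the edges by $f_e(t)$, breaking ties by index. Let $T(t)$ be the minimum spanning tree for this order and $F(t)$ its cost. Then $F$ is strictly increasing, and $F(t)\le0$ iff some tree has average at least $t$. So the optimal average is the root $t^*$ of $F$, and $T(t^*)$ is an optimal tree.

A *test* at $t$ computes $F(t)$ and thereby compares $t$ with $t^*$. If they are equal we are done, so we ignore this case. We maintain an open interval $I=(a,b)$ containing $t^*$, initially any bounded interval containing all the ratios $v_e/w_e$.

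We delete edges known to lie outside $T(t)$ for all $t\in I$. We contract edges known to lie in $T(t)$ for all $t\in I$, keeping the sum of their cost functions. When $m_0$ edges remain, a test within $I$ takes time $O(M(m_0))$.

Let $<_L$ order the edges lexicographically by $(f_e(a),f_e(b),\text{index})$, and let $<_R$ order them by $(f_e(b),f_e(a),\text{index})$. These are the orders $<_t$ just inside the two ends of $I$. Write $e\prec g$ if both $e<_Lg$ and $e<_Rg$. In this case $e<_tg$ for all $t\in I$, and the relation persists as $I$ shrinks. Two edges are incomparable under $\prec$ exactly when their cost functions cross inside $I$.

The following is the standard median argument of prune and search [16].

**Lemma 1.** *Given a list of pairs of edges, possibly with repetitions, and a fixed $\epsilon>0$, we can make all but an $\epsilon$ fraction of the pairs comparable using $O(1)$ tests and linear additional time.*

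**Proof:** Testing the median crossing time of the incomparable pairs at least halves their number. Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times. □

Let edge $e$ have an end at vertex $x$. Suppose that, for every $t\in I$, vertex $z$ is connected to $x$ by edges that precede $e$ in $<_t$. Then we may *slide* this end of $e$ from $x$ to $z$, keeping its cost. In particular we may slide along any path of edges that are all $\prec e$.

**Lemma 2.** *A slide does not change $T(t)$, as a set of edges, for any $t\in I$. A slide of another edge that was allowed beforehand is still allowed afterwards.*

**Proof:** Fix $t\in I$ and a prefix of the order $<_t$. If the prefix omits $e$, it is unaffected. If it contains $e$, it connects $x$ to $z$ without using $e$, so its connected components are unaffected.

Both claims depend only on these components. In particular, an edge belongs to $T(t)$ iff adding it to its predecessors reduces the number of components. □

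Thus an edge that becomes a loop can be deleted. We perform slides in a working copy of the graph, and carry only the resulting deletions back to $G$.

## 3 Pivots

To slide many edges at once, we need a single edge that is comparable with many others. A *bundle* is a nonempty set $B$ of edges. A *pivot* for $B$ is a member $p$ such that at least $7|B|/8$ members are $\preceq p$ and at least $|B|/32$ members are $\succeq p$. We call the members $\preceq p$ *early* and the members $\succ p$ *late*. At least $|B|/32-1$ members are late.

We use a theorem of Matoušek [13]. Suppose that the restriction of a set system on $B$ to any $j$ elements can be listed in time $j^{O(1)}$. Then for fixed $\eta>0$ one can find, deterministically in time $O(|B|)$, an *$\eta$-approximation* of constant size. This is a subset $S\subseteq B$ such that $|R\cap S|/|S|$ is within $\eta$ of $|R|/|B|$ for every set $R$ in the system.

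**Lemma 3.** *Given bundles of total size $W$ and a fixed $\epsilon>0$, we can find pivots for all of them except bundles of total size at most $\epsilon W$, using $O(1)$ tests and $O(W)$ additional time.*

**Proof:** On each bundle, consider all intersections of a prefix of some order $<_t$ with a prefix of some order $<_{t'}$, and all similar intersections of two suffixes. A set of $j$ edges has only $O(j^2)$ such orders, which can be listed from its crossing times. So Matoušek's theorem gives each bundle $B$ a $1/32$-approximation $S_B$ of size at most some constant $C$.

List each pair of edges in $S_B$ with multiplicity $|B|$. The combined list has length at most $C^2W$. Apply Lemma 1 with $\epsilon/C^2$. Afterwards $S_B$ is totally ordered by $\prec$, except for bundles of total size at most $\epsilon W$.

If $S_B$ is totally ordered, let $p$ be its member of rank $\lceil15|S_B|/16\rceil$. The sets $\{e:e\preceq p\}$ and $\{e:e\succeq p\}$ belong to the set system, and contain fractions at least $15/16$ and $1/16$ of $S_B$. They therefore contain fractions at least $7/8$ and $1/32$ of $B$. □

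## 4 Raising the density

A *piece* is a loopless subgraph of the working graph, possibly with isolated vertices. In this section and the next, $m$ and $n$ count the edges and vertices of one piece. Set

$$\delta=2^{-10},\qquad c=2^{-16},$$

and assume throughout that $n\le cm$. The *star* of a vertex is the set of its incident edges in the piece.

Our procedures obtain pivots by making *requests*. A request submits bundles of total size at most $2m$. It is *granted* if the bundles left without pivots have total size at most $\delta m$. For now we assume that requests are granted and do not count their cost. In Section 6 we use Lemma 3 to serve many pieces together.

**Lemma 4.** *Let $U$ and $Z$ be sets of vertices of a piece, with the degrees in $U$ summing to at least $m/4$. Suppose that the star of each $u\in U$ has a pivot $p_u$, and that we know a vertex of $Z$ connected to $u$ by edges $\preceq p_u$. Then with one request and $O(m)$ time we can slide at least $cm$ edges so that both their ends lie in $Z$.*

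**Proof:** The stars of $U$ have at least $m/128-n\ge m/256$ late members. These include at least $m/512$ distinct edges. For each such edge, choose one end at which it is late and slide that end into $Z$.

Group these edges into at most $n$ disjoint bundles according to their other ends, and request pivots. The bundles receiving pivots have total size at least $m/512-\delta m=m/1024$. So they have at least $m/2^{15}-n\ge cm$ late members.

The pivot of the bundle at a vertex $v$ joins $v$ to $Z$. Slide the end at $v$ of each late member along this pivot. □

Our first way of choosing $Z$ is greedy. If it fails, many edges must be parallel.

**Lemma 5.** *Let $r$ be a positive integer with $rn\le cm$. With two requests and $O(m)$ time we can either*

1. *turn at least $cm$ edges into loops, or*
2. *slide at least $cm$ edges so that their ends lie in a set of at most $n/r$ vertices of the piece.*

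**Proof:** Request pivots for all nonempty stars. Say that $z$ *serves* $u$ if they are joined by an early member of the star of $u$.

Start with $U$ and $Z$ empty and consider each vertex $z$ once. If $z$ serves at least $r$ vertices not yet in $U$, add $z$ to $Z$ and add all these vertices to $U$. Then $|Z|\le n/r$. If the degrees in $U$ sum to at least $m/4$, Lemma 4 gives the second outcome.

Otherwise, the stars of the vertices outside $U$ have at least $\frac78(2m-m/4-\delta m)\ge m$ early members, including at least $m/2$ distinct edges. Each vertex serves fewer than $r$ vertices outside $U$, so these edges join at most $rn$ different pairs of vertices.

Bundle these edges by their pairs of endpoints, using radix sort, and request pivots. At least $(m/2-\delta m)/32-rn\ge cm$ of them are late. Sliding a late edge along its pivot turns it into a loop. □

## 5 Splitting or sliding

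Lemma 5 slides along single edges, so its gain is limited by the degree. For a larger gain we must slide along long paths, and we cannot afford the tests needed to compare all their edges.

The idea is to treat the two ends of $I$ differently. We divide the edges into classes in such a way that the inequalities we need in $<_L$ hold automatically. Within a class only $<_R$ remains, and for a single order the paths can be found from an ordinary minimum spanning forest.

**Lemma 6.** *Let $s$ and $L$ be positive integers with $n\le2^L$ and $m\ge L^2n$. With two requests and $O(M(m))$ time we can either*

1. *find edge-disjoint subgraphs containing at least $cm$ edges in all, each having at most $s$ vertices, whose numbers of vertices sum to at most $nL$, or*
2. *slide at least $cm$ edges so that their ends lie in a set of at most $nL/s$ vertices of the piece.*

**Proof:** Request pivots $p_u$ for all nonempty stars. At most $m/4+\delta m$ edge ends are not early, so at least $m/2$ edges are early at both ends. We divide only these edges into classes.

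Sort the vertices that have pivots by the order $<_L$ of their pivots, breaking ties by vertex index. Number them in this order with $L$-bit binary strings. The *class* of an edge is the longest common prefix $\nu$ of the numbers of its ends. Its *lower* end has prefix $\nu0$ and its *upper* end has prefix $\nu1$. Each vertex is incident with at most $L$ classes.

Let $e$ and $g$ be any two edges of one class. Let $u$ be the upper end of $e$ and $v$ the lower end of $g$. Then $v$ is numbered before $u$, and $g$ is early at $v$, so

$$g\le_Lp_v\le_Lp_u. \tag{2}$$

Define the *cluster* of $e$ to be the component containing $e$ in the graph formed by those edges of its class that are $\le_Re$. Since $e$ is early at $u$, every edge $g$ of this cluster satisfies

$$g\le_Re\le_Rp_u. \tag{3}$$

By (2) and (3), *every edge of the cluster of $e$ is $\preceq p_u$*, however large the cluster may be.

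Call $e$ *small* if its cluster has at most $s$ vertices, and *large* otherwise. Suppose at least $m/4$ edges are small. Take the connected components formed by the small edges of each class. Each lies within the cluster of its last edge in $<_R$, so it has at most $s$ vertices. Each vertex lies in at most $L$ of these components. This is the first outcome.

Otherwise at least $m/4$ edges are large. The clusters of one class are nested or disjoint, so the minimal ones among those with more than $s$ vertices are disjoint. Form $Z$ by taking one vertex from each such minimal cluster, in every class. Then $|Z|\le nL/s$, and the cluster of every large edge meets $Z$.

Let $U$ be the set of upper ends of large edges. Its degrees sum to at least $m/4$, and each $u\in U$ is connected to $Z$ by edges $\preceq p_u$. Lemma 4 gives the second outcome.

It remains to bound the time. Sorting the pivots takes time $O(nL)$. The length of the common prefix of two numbers is found from their exclusive or, using a table of size $O(n)$. Form the disjoint union of the classes, with a copy of each vertex for each prefix length, and compute its minimum spanning forest for $<_R$.

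Sort the forest edges within each class and merge components in that order. There are at most $nL$ forest edges, so this takes time $O(nL^2)=O(m)$. When two components with at most $s$ vertices merge to form one with more than $s$, choose a vertex of it for $Z$. For each vertex copy, record the edge at which its component first exceeds $s$ vertices, together with a chosen vertex of that component.

An edge is then large iff the copy of its upper end has a recorded edge that is no later than it in $<_R$. The recorded vertex is the one required by Lemma 4. □

## 6 Binary search on the density

We now combine these steps into a *phase* that removes a constant fraction of the edges. Let the current graph be connected and loopless, with $m_0$ edges and $n_0\ge2$ vertices. Let $D_0$ be a large constant, chosen below. Sparse graphs are handled by a step of Borůvka's algorithm.

**Lemma 7.** *If $m_0<16D_0n_0$, we can contract a constant fraction of the edges in time $O(M(m_0))$.*

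**Proof:** At least $n_0/2$ vertices have degree at most $64D_0$. Apply Lemma 1 to all pairs of edges within each of their stars, with $\epsilon$ small enough that at least $n_0/4$ of the stars become totally ordered. The first edge of such a star belongs to $T(t)$ for all $t\in I$. This gives at least $n_0/8$ distinct edges to contract. □

For denser graphs we maintain a collection of edge-disjoint pieces. Each has a fixed vertex set and an integer *quota* $D$. A piece is *active* while it has at least $D$ times as many edges as vertices, and is otherwise *abandoned* for the rest of the phase. We begin with the whole graph as one piece, with quota $D_0$.

A *step* applies Lemma 5 or Lemma 6 to an active piece. The edges described in the outcome are said to *advance*. They leave the piece, and those that are not loops form new pieces. The other edges stay behind to try again, in the spirit of Cole's technique [4].

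Let $N$ be the larger of the number of vertices in the input and a sufficiently large constant. With logarithms to base 2, put

$$L=\lceil\log N\rceil,\qquad h=\lceil\log\log L\rceil+1,\qquad Q=L^{4h}.$$

Thus $h=O(\log\log\log N)$. Let $J$ be the least nonnegative integer with $Q^{2^J}\ge N$. Then $J\le\lceil\log L\rceil\le2^h$. Pieces pass through three stages.

*Stage 1.* A piece with quota $D$ applies Lemma 5 with $r=\lceil\sqrt D\rceil$. A new piece gets quota $\lfloor D^{5/4}\rfloor$. If this number is at least $Q$, the new piece instead gets quota $Q$ and enters stage 2 with label $(0,J,0)$.

*Stage 2.* A piece with label $(i,j,g)$ has at most $Q^{2^j}$ vertices and has quota $Q^{2^i}/L^{2g}$. If $j-i\le1$, it passes directly to stage 3. Otherwise it applies Lemma 6 with $s=Q^{2^l}$, where $l=\lfloor(i+j)/2\rfloor$. New pieces get label $(i,l,g+1)$ in the first outcome and $(l,j,g+1)$ in the second.

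*Stage 3.* This is the same as stage 1, but with no upper limit on the quota.

In stage 2 we have $j-i\le2^{h-g}$ by induction, and a step is taken only if $j-i\ge2$. Hence $g\le h$, so that $L^{2g}\le\sqrt Q$ and

$$D\ \ge\ Q^{2^{i-1}}\ \ge\ \sqrt Q\ \ge\ L^2. \tag{4}$$

Taking $D_0\ge2^{34}$ and $L^2\ge D_0$, we see that every active piece meets the hypotheses of the lemma applied to it.

```
Phase(G):
    if m0 < 16 D0 n0 then
        contract edges by Lemma 7, delete loops, and return
    make a working copy of G, as one piece with quota D0
    while the active pieces hold at least m0/4 edges do
        for all active pieces, sharing their tests, do
            if the piece is in stage 2 then apply Lemma 6
            else apply Lemma 5
        form new pieces from the edges that advanced
        set aside all loops
        abandon every piece that is below its quota
    delete from G the edges that were set aside
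```

Figure 1. One phase of the algorithm.

**Lemma 8.** *Each edge advances $O(h)$ times in a phase.*

**Proof:** Apart from the cap at $Q$, a step of stage 1 or 3 raises the quota at least to the power $6/5$. So an edge advances $O(\log\log Q)=O(h)$ times in stage 1. It advances at most $h$ times in stage 2.

A piece entering stage 3 with quota $D$ has at most $Q^{2^{i+1}}\le D^4$ vertices, by (4), and so do all pieces derived from it. After $O(1)$ more advances, $r$ exceeds $D^4$. The second outcome of Lemma 5 is then impossible, so the next advance makes the edge a loop. □

The quotas and the values of $r$ and $s$ are therefore integers of size $N^{O(1)}$. Only $(\log\log N)^{O(1)}$ different ones occur, and we tabulate them in advance.

**Lemma 9.** *If $D_0$ and $N$ are sufficiently large, at most $m_0/4$ edges are abandoned in a phase.*

**Proof:** Define the *reserve* of a piece to be its quota times its number of vertices. An abandoned piece has fewer edges than its reserve, so it suffices to bound the sum of all reserves. The first piece has reserve $D_0n_0\le m_0/16$.

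Consider a step on a piece with $m$ edges, $n$ vertices, and quota $D\le m/n$. In stage 1 or 3, the new reserve is at most

$$D^{5/4}\,n/\sqrt D\ \le\ m/D^{1/4}.$$

In stage 2, the new reserves total at most $(D/L^2)\,nL\le m/L$ in the first outcome, and at most $(s/L^{2g+2})(nL/s)\le m/L$ in the second.

Charge the new reserves equally to the at least $cm$ edges that advance. The total charge to any one edge is at most

$$\frac2c\sum_{i\ge0}D_0^{-(6/5)^i/4}+\frac h{cL}.$$

This is at most $1/8$ for large enough $D_0$ and $N$. So the reserves sum to at most $m_0/16+m_0/8$. □

**Lemma 10.** *If $m_0\ge16D_0n_0$, a phase deletes at least half the edges in time $O(hM(m_0))$.*

**Proof:** Consider an iteration of the while loop in which the active pieces hold $W$ edges. We serve their first requests by a single application of Lemma 3, with $\epsilon=\delta/16$, and later serve their second requests in the same way.

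Each time, the bundles without pivots have total size at most $\delta W/8$. Hence the pieces whose requests are not granted hold at most $W/8$ edges. These pieces give up their step for this iteration. Any slides they have already made are harmless, by Lemma 2.

Thus pieces holding at least $W/2\ge m_0/8$ edges complete their steps, and at least $cm_0/8$ edges advance. By Lemma 8 there are $O(h)$ iterations. Each makes $O(1)$ tests and, since the pieces are edge-disjoint, takes time $O(M(m_0))$.

At the end fewer than $m_0/4$ edges are in active pieces and at most $m_0/4$ are abandoned. The rest have become loops, and may be deleted by Lemma 2. □

**Theorem 1.** *Given real edge values and positive real edge weights, a spanning tree with maximum weighted average can be found in time $O(M(m)\log\log\log n)$ on a real RAM. The algorithm is deterministic if the minimum spanning forest subroutine is.*

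**Proof:** Repeat phases until no edge remains. The contracted edges then form $T(t^*)$. By Lemmas 7 and 10 the number of edges decreases geometrically, so the times add to $O(hM(m))$. □

The next result contains the subset problem of [5] as the case in which $G$ is a tree. The additional pruning follows the idea of that paper.

**Corollary 1.** *For any $1\le k<n$, a forest with exactly $k$ edges and maximum weighted average can be found within the same bound.*

**Proof:** The cheapest $k$-edge forest at $t$ consists of the first $k$ edges of $T(t)$, so a test now also performs a selection. We keep the contracted edges in a pool $P$. Let $k'$ be the number of edges still to be chosen from $P$ and the minimum spanning tree of the current graph.

Between phases, while $|P|\ge4m_0+64$, we reduce the pool as follows. If $k'\le|P|/2$, find a pivot for $P$ by Lemma 3. Its late members follow at least $7|P|/8$ others, so they are never chosen and we discard them.

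If $k'>|P|/2$, find a pivot with all orders reversed. The members that are late for the reversed orders have rank at most $|P|/8+m_0<k'$, so they are always chosen. We remove them, add their cost functions to a running sum, and decrease $k'$ accordingly.

Each reduction removes at least $|P|/64$ edges in time $O(|P|\,M(m)/m)$, for a total of $O(M(m))$. During a phase $|P|=O(m_0)$, so tests still take time $O(M(m_0))$. At the end the pool has constant size, and $O(1)$ tests order it completely. □

## 7 Several parameters

Now let each $f_e$ be an affine function on a $d$-dimensional simplex $\Delta_0$, with $d$ fixed. The cost $F(t)$ of the minimum spanning tree is concave, and we wish to maximize it. For example, if the corners of $\Delta_0$ represent $d+1$ cost scenarios, the maximum is the Lagrangian bound for finding a tree whose worst cost is smallest.

The interior of a full-dimensional simplex $\Delta\subseteq\Delta_0$ takes the place of $I$. For $0\le i\le d$, let $<^i$ order the edges by cost at corner $i$ of $\Delta$, then by the costs at the other corners, then by index. Each of these is the order $<_t$ at some interior point. Let $\prec$ be their intersection. Two edges are then incomparable iff their costs cross on a hyperplane that meets the interior of $\Delta$.

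Given a substitute for Lemma 1, the proof of Lemma 3 goes through using intersections of $d+1$ prefixes or $d+1$ suffixes. The orders on $j$ edges can still be listed in polynomial time, from the faces of the arrangement of their crossing hyperplanes. Lemmas 2, 4, 5, and 7 need no change. Lemma 6 requires a further argument.

**Lemma 11.** *With $d$ parameters, Lemma 6 holds with three requests, for $L=\lceil\log N\rceil^d$ and any piece with $n\le N$ and $m\ge L^2n$.*

**Proof:** After finding the pivots of the stars, submit the bundle $\{p_u,p_v\}$ for each edge $uv$ that is early at both ends. A bundle of size two has a pivot only if its members are comparable. So at least $m-m/4-2\delta m\ge m/2$ edges are early at both ends and have equal or comparable pivots. We use only these edges.

Number the vertices once for each of $<^1,\dots,<^d$, always breaking ties by vertex index. Each of our edges has the same upper end in all $d$ numberings. Let its class be the tuple of its $d$ longest common prefixes. Each vertex is incident with at most $L$ classes, and (2) holds in each of these $d$ orders.

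Define clusters using $<^0$, so that (3) holds in the remaining order. The rest of the proof is unchanged. □

Section 6 applies with this value of $L$. With three requests per iteration, pieces holding at least $5W/8$ edges still complete their steps.

To replace Lemma 1 we use *cuttings* [13]. For fixed $d$ and $\epsilon$, and any multiset of hyperplanes, one can partition $\Delta$ into $O(1)$ simplices, the interior of each meeting at most an $\epsilon$ fraction of the hyperplanes. This takes deterministic linear time.

**Theorem 2.** *For fixed $d$ and affine edge costs on a $d$-dimensional simplex $\Delta_0$, a point of $\Delta_0$ maximizing $F$ can be found in time $O(M(m)(\log\log\log n)^d)$ on a real RAM.*

**Proof:** For a set $\mathcal B$ of spanning trees, let $F_{\mathcal B}\ge F$ be the minimum of their cost functions. We store each tree only as the coefficients of its cost function in the original parameter space.

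We prove by induction on $d$ that we can also return a *certificate*: a set $\mathcal B$ of at most $d+1$ trees for which $F_{\mathcal B}$ and $F$ have the same maximum on $\Delta_0$. For $d=0$, one minimum spanning tree suffices.

For $d>0$ we maintain the best point found, its value $\mu$, and a set $\mathcal B$. The invariant is that the convex set

$$X=\{t\in\Delta_0:F_{\mathcal B}(t)>\mu\}$$

lies in the interior of $\Delta$. We establish it for $\Delta=\Delta_0$ by solving the problem recursively on each facet and collecting the certificates.

Whenever Lemma 1 is needed, compute a cutting of $\Delta$ for the hyperplanes of the incomparable pairs. Solve the problem recursively on every facet of every simplex of the cutting, using the current graph and adding the costs of the contracted edges. This gives the true value of $F$ in the interior of $\Delta$, and by continuity on its boundary. Update $\mu$ and add the certificates to $\mathcal B$. Their trees are spanning trees of the input, since slides affect only the working copy.

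Now $X$ avoids all these facets, so it is empty or lies in the interior of one simplex of the cutting. We determine which by maximizing $F_{\mathcal B}$, a linear program of fixed dimension [16]. If $X$ is empty we stop. Otherwise that simplex becomes $\Delta$, and at most an $\epsilon$ fraction of the pairs remain incomparable.

If the graph runs out of edges, add the tree of contracted edges to $\mathcal B$. Its affine cost function equals $F$ on $\Delta$ and is at most $\mu$ on the boundary, hence throughout $\Delta$. So again $X$ is empty.

Once $X$ is empty, $\mu$ is the maximum of $F$. We then drop trees from $\mathcal B$ one at a time while keeping $X$ empty. By Helly's theorem at most $d+1$ remain, and they form the certificate.

There are $O(\log m)$ phases with $O(h)$ cuttings each, so $|\mathcal B|=O(h\log m)$. The linear programs therefore take total time $(\log m)^{O(1)}=O(m)$. Each phase makes $O(h)$ calls in dimension $d-1$ on the current graph, whose size decreases geometrically. The total time is $O(h^dM(m))$. □

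## 8 Limits of pruning

For subsets, a constant number of tests decides the fate of a constant fraction of the input [5]. We now show that this fails for spanning trees, even with one parameter. The construction is a double induction of the kind used for Davenport–Schinzel sequences [11], and the resulting graphs are correspondingly large.

Call an edge $e$ *forced* at $t$ if its ends are not connected by other edges of cost at most $f_e(t)$. Such an edge belongs to every minimum spanning tree at $t$.

**Lemma 12.** *For all $K\ge0$ and $D\ge1$ there is a connected loopless $D$-regular multigraph with linear edge costs in which every edge is forced at some time in each of the intervals $[2j,2j+1]$, $1\le j\le K$.*

**Proof:** We use induction on $K$, for all $D$ at once. For $K=0$, take $D$ parallel edges.

For $K>0$, build graphs $H_0,\dots,H_D$, where $H_0$ is a single vertex. Let $G_i$ be a graph given by the lemma for $K-1$, with degree equal to the number of vertices of $H_{i-1}$. Form $H_i$ by replacing each vertex of $G_i$ with a copy of $H_{i-1}$, attaching its incident edges to distinct vertices of that copy.

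Then $H_D$ is connected and $D$-regular. The edges coming from copies of $G_i$ form a perfect matching, which we call *layer $i$*.

Choose $\tau_1<\dots<\tau_D$ in $[2K,2K+1]$, and define the linear functions

$$\ell_i(t)=(\tau_i-t)^2-t^2.$$

On the first $K-1$ intervals we have $\ell_1<\dots<\ell_D$. At $\tau_i$, the function $\ell_i$ is strictly smallest. Give an edge of layer $i$ the cost $\ell_i+\epsilon f$, where $f$ is its cost in $G_i$. For small enough $\epsilon>0$, these strict inequalities also hold between the edges of different layers.

At $\tau_i$, layer $i$ is cheaper than every other layer and is a matching, so all its edges are forced.

Now let $t$ lie in an earlier interval and let $e$ be in layer $i$. A path of other edges of no greater cost joining the ends of $e$ uses only layers up to $i$, so it stays in one copy of $H_i$. Contracting the copies of $H_{i-1}$ gives a connection of the same kind in $G_i$. Thus $e$ is forced at $t$ whenever the corresponding edge of $G_i$ is. □

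**Theorem 3.** *For every $q$ and $\epsilon>0$ there is a multigraph with linear edge costs with the following property. Any $q$ adaptive comparisons with an unknown $t^*$ can be answered consistently so that, over the remaining interval $I$, no edge is absent from all the trees $T(t)$ and at most an $\epsilon$ fraction of the edges are present in all of them.*

**Proof:** Apply Lemma 12 with $K=2^{q+1}-1$ and $D\ge2/\epsilon$, and let $I$ initially contain all $K$ intervals. Answer each comparison so as to keep as many whole intervals as possible. After $q$ answers at least one remains, and every edge is forced somewhere in it. An $n$-vertex tree has fewer than $n=2m/D\le\epsilon m$ edges, so fewer than $\epsilon m$ edges are common to all the trees. □

So the number of tests in a phase cannot be made constant for any algorithm that, like ours, restricts $t^*$ only through the outcomes of tests and removes only edges whose status is fixed throughout $I$. This does not rule out a linear time algorithm that makes further use of the values of $F$, or that makes tests cheaper without removing edges.
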